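\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{\bf Posterior Consistency and Exact Rate of the Checkerboard Bernstein Estimator of a Conditional Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional copula describes how the dependence between several responses changes with a covariate. Lu and Ghosh estimate it by differentiating an empirical checkerboard Bernstein copula (ECBC). Under a Lipschitz condition, they prove that the error tends to zero when averaged over the prior of the polynomial degrees. The ECBC method, however, takes its degrees from the posterior. We show that for every absolutely continuous copula of dimension at least three, the posterior of each degree concentrates at $3n/(2\log n)$, in a region of exponentially small prior probability. We then prove strong consistency under both the prior and the posterior at almost every covariate value, without a smoothness assumption. Under the Lipschitz condition, the prior mean error is $O(n^{-1/6}/\log n)$ and the posterior mean error is $O_P((n\log n)^{-1/4})$, and both orders are attained. At the latter rate we obtain centered Gaussian limits for the conditional copula process and for conditional Kendall's tau. The results allow unknown conditional margins and any number of responses.
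\end{abstract}

\noindent{\it Keywords:} empirical checkerboard Bernstein copula (ECBC), empirical Bayes, posterior consistency, weak convergence

\section{Introduction}
\label{sec:intro}

The association between measurements taken on the same unit often varies with a further characteristic of that unit. Conditional copulas (\citet{patton}) separate this variation from the effect of the covariate on each measurement alone. Let $\mathbf Y=(Y_1,\ldots,Y_d)$, $d\ge2$, be the responses and let $X$ be a real covariate. We assume throughout that the distribution function $F_X$ of $X$ and the conditional distribution functions $F_{jx}$ of $Y_j$ given $X=x$ are continuous. Writing $v=F_X(x)$, the conditional copula $C_v$ is determined by
\begin{equation}
P(Y_1\le y_1,\ldots,Y_d\le y_d\mid X=x)=C_v\big(F_{1x}(y_1),\ldots,F_{dx}(y_d)\big).
\end{equation}

Semiparametric methods place $C_v$ in a parametric family and smooth its parameter; see \citet{acar} for local likelihood and \citet{muia} for uniform rates. Without such a family, \citet{gijbels} propose kernel estimators with and without a preliminary adjustment of the margins, and \citet{vog} establish their weak convergence. \citet{veraverbeke} obtains asymptotic normality for a Bernstein estimator of the conditional copula.

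A related line of work differentiates a smoothed empirical copula. \citet{janssen} study the derivative of the bivariate empirical Bernstein copula. Conditional distributions of empirical checkerboard approximations converge at almost every covariate value without regularity conditions (see \citet{kaiser} and the references there). \citet{scharer} prove uniform convergence of bivariate checkerboard and Bernstein estimators with degree $\lfloor n^s\rfloor$, $s<1/2$, when the Markov kernel is continuous. \citet{ansari} obtain the rate $n^{-1/3}$ in an integrated metric for checkerboard estimators of Lipschitz kernels. In these results the amount of smoothing is a prescribed sequence.

The ECBC of \citet{lga} is designed to avoid such a prescription. It places a prior on the Bernstein degrees and selects them by their posterior modes. \citet{lgb}, the work closest to ours, use it to estimate $C_v$. Their Theorem~1 states that, for an absolutely continuous trivariate copula whose derivative in $v$ is Lipschitz, the supremum error at a fixed $v$ tends to zero almost surely after averaging over the \emph{prior}. Its proof treats the adjusted responses as an i.i.d.\ sample. \citet{lga} point out that a statement of this kind is not posterior consistency. To our knowledge, the large-sample behavior of the posterior has not been determined.

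In this paper we determine it. The prior has nearly all of its mass between $n^{1/3}$ and $n^{2/3}$, but the posterior leaves this range and settles at $3n/(2\log n)$, whatever the copula density (Theorem~\ref{thm:degree}). Theorem~\ref{thm:consist} contains the theorem of \citet{lgb}, removes its Lipschitz condition, extends it to the posterior and to estimated margins, and adds sharp rates. Theorem~\ref{thm:clt} gives the limit distribution of the estimator with posterior degrees. It is classical that the in-sample likelihood of a kernel estimator favors too little smoothing (\citet{duin}). What is new here is the exact balance between this effect and the Poisson tail of the prior, and its consequences for the conditional copula.

\section{Models for Conditional Copula and Main Results}
\label{sec:meth}

Let $(\mathbf Y_i,X_i)$, $i\ge1$, be i.i.d., and put $V_i=F_X(X_i)$, $U_{ij}=F_{jX_i}(Y_{ij})$ and $D=d+1$. The estimator is computed from the ranks of inputs $\tilde Z_{ij}$ that approximate i.i.d.\ vectors $Z_i=(Z_{i1},\ldots,Z_{id})$. We treat three versions together.
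\begin{itemize}
\item The \emph{oracle} version has $\tilde Z_{ij}=Z_{ij}=U_{ij}$. It is the one covered by the proof in \citet{lgb}.
\item The \emph{two-stage} version has $Z_{ij}=U_{ij}$ and $\tilde Z_{ij}=\hat U_{ij}$. Here $\hat U_{ij}$ is the derivative in $v$ of a bivariate ECBC fitted to $(Y_j,X)$, evaluated at the ranks of $(Y_{ij},X_i)$ divided by $n+1$.
\item The \emph{direct} version has $\tilde Z_{ij}=Z_{ij}=F_{Y_j}(Y_{ij})$. It uses only the ranks of the raw data, like the unadjusted estimator of \citet{gijbels}.
\end{itemize}
Let $C$ be the copula of $(Z_i,V_i)$. Let $R_{ij}$ be the rank of $\tilde Z_{ij}$ among $\tilde Z_{1j},\ldots,\tilde Z_{nj}$, with ties broken by any rule. Let $R_{iD}$ be the rank of $X_i$, and put $T_{ij}=R_{ij}/(n+1)$. We use one condition on the inputs.

\medskip
\noindent\textbf{Condition (A).} For some $\kappa\in(1/4,1/2)$, with $I_n=\{i:n^{-\kappa}\le T_{iD}\le1-n^{-\kappa}\}$,
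\[
\max_{i\in I_n,\ j\le d}|\tilde Z_{ij}-Z_{ij}|=O(n^{-\kappa})\quad\text{a.s.}
\]

This is trivial for the oracle and direct versions. For the two-stage version we have the following.

\begin{proposition}
\label{prop:first}
Suppose that the derivative in $v$ of the copula of each $(Y_j,X)$ is Lipschitz on $[0,1]^2$. If the first-stage degrees, which may depend on the data, lie in $[n^{1/2+\epsilon},n^{3/4-\epsilon}]$ for some $\epsilon>0$, then (A) holds.
\end{proposition}

Write $P_{m,k}(t)=\binom mk t^k(1-t)^{m-k}$ and $[x]_0^1=\min(\max(x,0),1)$. The ECBC with degrees $\mm=(m_1,\ldots,m_D)$ is the Bernstein polynomial of the empirical checkerboard copula $t\mapsto n^{-1}\sum_i\prod_j[nt_j-R_{ij}+1]_0^1$. For $d=2$, the vector $\mm$ is $(l_1,l_2,m)$ in \citet{lgb}. The density of the ECBC is
\begin{equation}
\label{eq:density}
f_{\mm}(t)=\frac1n\sum_{k=1}^n\prod_{j=1}^D K_{m_j}(t_j,R_{kj}),\qquad
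K_m(t,r)=n\int_{(r-1)/n}^{r/n}mP_{m-1,\lfloor mz\rfloor}(t)\,dz .
\end{equation}
The derivative of the ECBC in its last argument is a continuous distribution function on $[0,1]^d$, denoted by $C^{\#(1)}_{\mm}(\cdot|v)$. Its copula $C^{\#}_{\mm}(\cdot|v)$ is the estimator of $C_v$.

Under the prior $\pi_n$ of \citet{lgb} the degrees are independent, with
\[
m_j|\alpha_j\sim Poisson(n^{\alpha_j})+1\ \ (j\le d),\quad
m_D|\alpha_D\sim Poisson(n^{\alpha_D})+2,\quad
\alpha_j\sim Unif\Big(\frac13,\frac23\Big).
\]
In the hierarchical model of \citet[Section~2]{lga}, integrating out the latent variables leaves the vectors $T_i=(T_{i1},\ldots,T_{iD})$ with density $f_{\mm}$. The posterior is therefore
\begin{equation}
\Pi_n(\mm)\propto\pi_n(\mm)L_n(\mm),\qquad L_n(\mm)=\prod_{i=1}^nf_{\mm}(T_i).
\end{equation}
We write $\hat\mm$ for the vector of marginal posterior modes, which is their choice of degrees. The symbols $E_\pi$ and $E_\Pi$ denote averages over $\mm$ with the data held fixed.

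\begin{theorem}
\label{thm:degree}
Assume that $C$ is absolutely continuous and that (A) holds. For $\epsilon>0$ let
\[
M_n(\epsilon)=\Big\{\mm:\ \max_{j\le D}\Big|\frac{m_j\log n}{n}-\frac32\Big|\le\epsilon\Big\}.
\]
There is $c_\epsilon>0$ such that, almost surely, $\Pi_n(M_n(\epsilon))\ge1-e^{-c_\epsilon n}$ for all large $n$. In particular, $\hat m_j\sim3n/(2\log n)$ a.s.\ for every $j$.
\end{theorem}

\noindent\textbf{Remark}: The density of $C$ need not be bounded, positive or continuous. For $\epsilon\le1$, the prior probability of $M_n(\epsilon)$ is exponentially small in $n$, by (\ref{eq:prior2}) below. Convergence of a prior average therefore gives no information about the degrees that are actually selected.

\medskip
Let $H_z$ be the conditional distribution function of $Z_i$ given $V_i=z$, so that $C(u,v)=\int_0^vH_z(u)\,dz$. Call $v\in(0,1)$ \emph{regular} if $\partial C(u,v)/\partial v$ exists for every $u$ and is continuous in $u$. Almost every $v$ is regular, with derivative $H_v$. This follows from Lebesgue's differentiation theorem for rational $u$, monotonicity in $u$, and continuity of the conditional margins. At every regular $v$ we take $H_v$ to be the derivative, $G_1,\ldots,G_d$ to be its margins, and $C_v$ to be its copula. In the oracle and two-stage versions, $H_v=C_v$.

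We write $\|\cdot\|$ for the supremum norm and $\|C^\#_\mm-C_v\|(v)=\sup_u|C_\mm^\#(u|v)-C_v(u)|$. Rates require a condition at the point $v$ only.

\medskip
\noindent\textbf{Condition (S$_\gamma$)}, $0<\gamma\le1$. The point $v$ is regular, $H_v$ is Lipschitz in $u$, and $\|H_z-H_v\|\le L|z-v|^\gamma$ for some $L$ and almost every $z$.

\medskip
The hypotheses of \citet[Theorem~1]{lgb} imply (S$_1$) at every $v\in(0,1)$.

\begin{theorem}
\label{thm:consist}
Assume (A). For the statements about $E_\Pi$ and $\hat\mm$, assume also that $C$ is absolutely continuous.
\begin{itemize}
\item[(a)] With probability one, simultaneously for all regular $v$,
\[
E_\pi\|C^\#_\mm-C_v\|(v)\to0,\qquad E_\Pi\|C^\#_\mm-C_v\|(v)\to0,\qquad \|C^\#_{\hat\mm}-C_v\|(v)\to0 .
\]
\item[(b)] If (S$_\gamma$) holds at $v$, then
\begin{align*}
E_\pi\|C^\#_\mm-C_v\|(v)&=O\big(n^{-\gamma/6}/\log n\big)\quad\text{a.s.},\\
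E_\Pi\|C^\#_\mm-C_v\|(v)&=O_P\big((n\log n)^{-1/4}+(\log n/n)^{\gamma/2}\big).
\end{align*}
\end{itemize}
\end{theorem}

In particular the direct version, which has no tuning parameter, is strongly consistent at almost every covariate value whenever $(\mathbf Y,X)$ has a density.

For the limit distribution, put
\[
b_n=(n\log n)^{1/4},\qquad \lambda_v=\Big(\frac{3}{8\pi v(1-v)}\Big)^{1/4}.
\]
Let $\mathbb B$ be the continuous centered Gaussian process on $[0,1]^d$ with covariance $C_v(u\wedge u')-C_v(u)C_v(u')$. Let $\mathbb B_j(u_j)$ be its value when all coordinates other than the $j$th equal one. Write $G(u)=(G_1(u_1),\ldots,G_d(u_d))$, and let $\rightsquigarrow$ denote weak convergence.

\begin{theorem}
\label{thm:clt}
Assume that $C$ is absolutely continuous, that (A) holds, and that (S$_\gamma$) holds at $v$ for some $\gamma>1/2$.
\begin{itemize}
\item[(a)] In $\ell^\infty([0,1]^d)$, $\ b_n\{C^{\#(1)}_{\hat\mm}(\cdot|v)-H_v\}\rightsquigarrow\lambda_v\,\mathbb B\circ G$.
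\item[(b)] Suppose also that each $\partial_jC_v$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$, and set it to zero elsewhere. Let $\mathbb G(u)=\mathbb B(u)-\sum_j\partial_jC_v(u)\mathbb B_j(u_j)$. Then
\[
b_n\{C^{\#}_{\hat\mm}(\cdot|v)-C_v\}\rightsquigarrow\lambda_v\mathbb G,\qquad
b_nE_\Pi\|C^\#_\mm-C_v\|(v)\rightsquigarrow\lambda_v\|\mathbb G\|,
\]
and $\|\mathbb G\|>0$ almost surely.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark}: The extra condition in (b) is that of \citet{segers} for the ordinary empirical copula process. The limit in (b) is the same for the three versions. When their conditions hold, neither estimating nor knowing the conditional margins improves on the direct version to first order.

\medskip
Next, let $d=2$. \citet{lgb} give a closed form for the estimate $\hat\tau(v)=4\int C^{\#(1)}\,dC^{\#(1)}-1$ of conditional Kendall's tau $\tau(v)=4\int C_v\,dC_v-1$. Its limit requires no derivatives of $C_v$.

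\begin{corollary}
\label{cor:tau}
Under the assumptions of Theorem~\ref{thm:clt}(a), with degrees $\hat\mm$ and $(U_1,U_2)\sim C_v$,
\[
b_n\{\hat\tau(v)-\tau(v)\}\rightsquigarrow N\Big(0,\ 16\lambda_v^2\,\mathrm{Var}\{2C_v(U_1,U_2)-U_1-U_2\}\Big).
\]
\end{corollary}

\section{Illustrations using Explicit Models}
\label{sec:examples}

In the first simulation design of \citet{lgb}, the conditional margins are uniform and $C_v$ is the Clayton copula with parameter $\vartheta=\exp(2.4v-2)$. The derivative of this copula in $\vartheta$ is bounded in absolute value by
\[
C_v(u)\{|\log C_v(u)|+|\log u_1|+|\log u_2|\}/\vartheta\le3/(e\vartheta).
\]
Hence (S$_1$) holds. The Clayton copula has a density and satisfies the condition of Theorem~\ref{thm:clt}(b). In this design the estimator thus has exact rate $(n\log n)^{-1/4}$ and a centered limit at every $v\in(0,1)$.

The next model shows that the remaining rates in Theorem~\ref{thm:consist}(b) are attained, and that $\gamma>1/2$ cannot be relaxed in Theorem~\ref{thm:clt}. For $\gamma=1$ it satisfies the hypotheses of \citet[Theorem~1]{lgb}.

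\begin{proposition}
\label{prop:sharp}
Fix $v\in(0,1)$ and $\gamma\in(0,1]$. Let $d=2$, $\tilde Z_{ij}=Z_{ij}$ and
\[
H_z(u)=u_1u_2+|z-v|^\gamma\varphi(u),\qquad\varphi(u)=u_1u_2(1-u_1)(1-u_2).
\]
There is $c>0$ such that, almost surely, $E_\pi\|C^\#_\mm-C_v\|(v)\ge cn^{-\gamma/6}/\log n$ for all large $n$. If $\gamma\le1/2$, then $\|C^\#_{\hat\mm}-C_v\|(v)$ and $E_\Pi\|C^\#_\mm-C_v\|(v)$ exceed $c(\log n/n)^{\gamma/2}$ with probability tending to one.
\end{proposition}

\section{Concluding Remarks}
\label{sec:conc}

The ECBC estimator of a conditional copula is consistent with posterior degrees, although these lie far outside the range for which the prior was designed. Under a Lipschitz condition the posterior improves on the worst-case prior rate, and its Gaussian limit has no bias term. It does not adapt to the smoothness of the copula, and it is not rate optimal. Under (S$_1$), with all degrees of order $n^{2/3}$, (\ref{eq:max}) and (\ref{eq:master}) below give the rate $O_P(n^{-1/3})$ for the oracle and direct versions.

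We have not analyzed the posterior for singular copulas, or for bivariate copulas, where the isolation step in the proof of Theorem~\ref{thm:degree} fails. For this reason Proposition~\ref{prop:first} restricts the first-stage degrees to a range. It would also be of interest to know whether a leave-one-out version of $L_n$ gives an adaptive posterior.

\newpage
\section*{Appendix}

Throughout, $n$ is large and $c$ denotes positive constants that do not depend on $n$ or on the degrees. Put
\[
t_r=\frac r{n+1},\qquad\sigma(t)=\sqrt{t(1-t)},\qquad\theta(t)=2\arcsin\sqrt t,\qquad\eta_n=(\log n)^{-2},
\]
so that $\theta'=1/\sigma\ge2$. Write $Z_{iD}=V_i$. Let $F_n$ be the empirical distribution function of the $(Z_i,V_i)$, and let $\delta_n=\|F_n-C\|+1/n$. By \citet{kiefer}, $\delta_n=O(\sqrt{\log\log n/n})$ a.s.

Let $\Delta_n$ be the maximum in (A). For $i\in I_n$ and $j\le d$,
\[
\#\{k:Z_{kj}<Z_{ij}-2\Delta_n\}-|I_n^c|\le R_{ij}\le\#\{k:Z_{kj}\le Z_{ij}+2\Delta_n\}+|I_n^c| .
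\]
Since $|I_n^c|=O(n^{1-\kappa})$, almost surely
\begin{equation}
\label{eq:ranks}
\max_{i\in I_n,\,j\le d}|T_{ij}-Z_{ij}|=O(n^{-\kappa}),\qquad\max_{i\le n}|T_{iD}-V_i|\le\delta_n .
\end{equation}

\begin{lemma}
\label{lem:kernel}
Let $0<t<1$ and $1\le r\le n$.
\begin{itemize}
\item[(i)] For all $m\ge1$, $K_m(t,r)\le\min\{m,\,c\sqrt m/\sigma(t)\}$.
\item[(ii)] For $m\le5n$, $K_m(t_r,r)\ge n^{-2}$.
\item[(iii)] For $m\le5n$, $K_m(t,r)\le cm\exp\{-m(t-t_r)^2\}$.
\item[(iv)] Uniformly in $\sqrt n\le m\le5n$, $\eta_n\le t\le1-\eta_n$ and $r$,
\[
K_m(t,r)=\frac{\sqrt m}{\sqrt{2\pi}\,\sigma(t)}\Big[\{1+O(n^{-1/5})\}e^{-m\{\theta(t)-\theta(t_r)\}^2/2}+O(n^{-2})\Big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the standard bound $P_{N,k}(t)\le c/(\sqrt N\sigma(t))$.

For (ii), note that $\lfloor mt_r\rfloor$ is a mode of the $Bin(m-1,t_r)$ distribution, so its probability is at least $1/m$. Both $r/n$ and $(\lfloor mt_r\rfloor+1)/m$ exceed $t_r$ by at least $1/(5n(n+1))$. The integrand in (\ref{eq:density}) is therefore at least one on a subinterval of this length.

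For $z\in[(r-1)/n,r/n)$, $k=\lfloor mz\rfloor$ and $N=m-1$, we have
\begin{equation}
\label{eq:six}
|k-Nt-m(t_r-t)|\le1+m/n\le6 .
\end{equation}
Hoeffding's inequality and $2(a-6)_+^2\ge a^2-72$ for $a\ge0$ now give (iii).

If $|t-t_r|>m^{-1/2}\log n$, then (iv) follows from (iii) and $\theta'\ge2$. Otherwise put $x=(k-Nt)/(\sqrt N\sigma(t))$, so that $x=O(\log^2n)$. Stirling's formula gives
\[
P_{N,k}(t)=\frac1{\sqrt{2\pi N}\,\sigma(t)}\exp\Big\{-\frac{x^2}2+O\Big(\frac{1+|x|^3}{\sqrt N\sigma(t)}\Big)\Big\}.
\]
By (\ref{eq:six}) and Taylor's formula, $x=\sqrt m\{\theta(t_r)-\theta(t)\}+O(m^{-1/2}\log^5n)$. As $m\ge\sqrt n$, all errors in the exponent are $O(n^{-1/5})$.
\end{proof}

The next lemma is the only place where absolute continuity is used.

\begin{lemma}
\label{lem:count}
Let $C$ be absolutely continuous. Fix $\beta\in[0,1]^D$ and $\zeta>0$, and put $|\beta|=\sum_j\beta_j$. Almost surely, all but $o(n)$ indices $i\le n$ satisfy
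\[
\#\{k\le n:\ k\ne i,\ |Z_{kj}-Z_{ij}|\le n^{-\beta_j}\text{ for all }j\le D\}\le n^{1-|\beta|+\zeta}.
\]
\end{lemma}

\begin{proof}
Let $N$ run through the powers of two, and let $\mu$ be the measure of $C$. Let $Q_N(z)$ be the box with center $z$ and half-widths $N^{-\beta_j}$, and put
\[
E_N=\{z:\mu(Q_N(z))>N^{-|\beta|+\zeta/3}\}.
\]
By Fubini's theorem and Markov's inequality, $E_N$ has Lebesgue measure at most $2^DN^{-\zeta/3}$. Hence $\mu(E_N)\to0$. By Hoeffding's inequality and the Borel--Cantelli lemma, only $o(N)$ of the first $2N$ sample points lie in $E_N$, almost surely.

Let $J_N$ be the number of these $2N$ points that lie outside $E_N$ and whose box contains more than $N^{1-|\beta|+2\zeta/3}$ of the others. Conditioning on the center and using Markov's inequality gives $E(J_N/N)\le4N^{-\zeta/3}$. This is summable over powers of two, so $J_N/N\to0$ a.s. For $N\le n<2N$, the count in the lemma is at most the count in $Q_N$, and $N^{1-|\beta|+2\zeta/3}\le n^{1-|\beta|+\zeta}$.
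\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:degree}}

\begin{proof}
We work on the almost sure event where (\ref{eq:ranks}) and the bound on $\delta_n$ hold, and where Lemma~\ref{lem:count} holds for all rational $\beta$ and $\zeta$.

\medskip
\noindent\emph{Step 1: the prior.} Let $\Lambda=n^{2/3}$ and let $p_j$ be the marginal prior of $m_j$. The Poisson probability of $k$ is at most $\min\{1,(e\Lambda/k)^k\}$ when the mean is at most $\Lambda$. It is at least $e^{-\Lambda}(\Lambda/(2k))^k$ when the mean is in $[\Lambda/2,\Lambda]$, which has prior probability $3\log2/\log n$. Hence, uniformly on the support of $p_j$,
\begin{equation}
\label{eq:prior1}
-\log p_j(m)=m\log_+(m/\Lambda)+O(m+\Lambda).
\end{equation}
With $x=m\log n/n$ we have $m\log(m/\Lambda)=nx/3+nx(\log x-\log\log n)/\log n$. Therefore, uniformly in $\Lambda\le m\le5n$,
\begin{equation}
\label{eq:prior2}
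-\log p_j(m)=nx/3+o(n)(1+x).
\end{equation}

\noindent\emph{Step 2: the likelihood.} For $\mm\in(0,\infty)^D$ define
\[
N_i(\mm)=\sum_{k=1}^n\exp\Big[-\frac12\sum_{j=1}^Dm_j\{\theta(T_{ij})-\theta(T_{kj})\}^2\Big],\qquad
\Phi(\mm)=\sum_{i=1}^n\log N_i(\mm).
\]
Then $1\le N_i\le n$, and $N_i$ is nonincreasing in each $m_j$. Call $i$ \emph{central} if $T_i\in[\eta_n,1-\eta_n]^D$. Central indices belong to $I_n$, and only $O(n/\log^2n)$ indices are not central.

Let $\mm\in[\sqrt n,5n]^D$. For central $i$, Lemma~\ref{lem:kernel}(iv) gives, uniformly,
\[
f_\mm(T_i)=\{1+o(1)\}\,\frac{N_i(\mm)}n\prod_{j=1}^D\frac{\sqrt{m_j}}{\sqrt{2\pi}\,\sigma(T_{ij})}.
\]
For the other $i$, the logarithms of both sides are $O(\log n)$ by Lemma~\ref{lem:kernel}(i) and (ii). Also $\sum_r|\log\sigma(t_r)|=O(n)$. Thus, uniformly on $[\sqrt n,5n]^D$,
\begin{equation}
\label{eq:lik}
\log L_n(\mm)=a_n+\frac n2\sum_j\log m_j+\Phi(\mm)+o(n),
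\end{equation}
where $a_n=-n\log n+O(n)$ does not depend on $\mm$. Let $\mm^*$ have all coordinates equal to $\lfloor3n/(2\log n)\rfloor$. Since $\Phi\ge0$,
\begin{equation}
\label{eq:ref}
\log\{\pi_n(\mm^*)L_n(\mm^*)\}\ge\{D/2-1-o(1)\}\,n\log n .
\end{equation}

\noindent\emph{Step 3: degrees above $5n$.} By Lemma~\ref{lem:kernel}(i), for every $\mm$,
\[
L_n(\mm)\le e^{O(n)}n^{Dn/2}\prod_j(m_j/n)^{n/2}.
\]
By (\ref{eq:prior1}), $(m/n)^{n/2}p_j(m)\le n^{-m/4}$ for $m>n$. The sum of $(m/n)^{n/2}p_j(m)$ is therefore at most $2$ over all $m$, and at most $2n^{-5n/4}$ over $m>5n$. Comparison with (\ref{eq:ref}) gives
\[
\Pi_n\big(\max_jm_j>5n\big)\le\exp[-\{1/4-o(1)\}n\log n].
\]

\noindent\emph{Step 4: degrees below $n^{1-\epsilon_0}$.} Let $\mm\in[1,5n]^D$ and $y_j=\log m_j/(2\log n)$, so that $0\le y_j\le1/2+o(1)$. Call $k\neq i$ a \emph{neighbor} of $i$ if $|T_{kj}-T_{ij}|\le m_j^{-1/2}\log n$ for all $j\le D$. Let $\nu_i'$ and $\nu_i''$ be the numbers of neighbors of $i$ inside and outside $I_n$. By Lemma~\ref{lem:kernel}(i) and (iii),
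\begin{equation}
\label{eq:rough}
f_\mm(T_i)\le c\,n^{\sum_jy_j-1}(1+\nu_i'+\nu_i'')\prod_j\sigma(T_{ij})^{-1}.
\end{equation}

Put $\kappa_j=\kappa$ for $j\le d$ and $\kappa_D=1/2$. By (\ref{eq:ranks}), neighbors $i,k\in I_n$ satisfy $|Z_{kj}-Z_{ij}|\le n^{-(y_j\wedge\kappa_j)+o(1)}$. Fix a rational $\zeta>0$ and apply Lemma~\ref{lem:count} with $\beta_j=\zeta(\lfloor(y_j\wedge\kappa_j)/\zeta\rfloor-1)_+$. Only finitely many $\beta$ occur as $\mm$ varies, and $\beta_j=0$ imposes no restriction. Outside a set of $o(n)$ indices we obtain
\[
n^{\sum_jy_j-1}\nu_i'\le n^{\sum_j(y_j-\kappa_j)_++(2D+1)\zeta}\le n^{d(1/2-\kappa)+(2D+1)\zeta+o(1)} .
\]

For central $i$ we have $\nu_i''=0$ unless $m_D\le4\log^6n$. In that case $y_D=o(1)$, and we put $y^*=\max_{j\le d}y_j$. Each column of ranks is a permutation, so every index has at most $n^{1-y^*+o(1)}$ neighbors. Hence $\sum_i\nu_i''\le n^{2-\kappa-y^*+o(1)}$. By Markov's inequality, all but $n/\log n$ indices then satisfy
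\[
n^{\sum_jy_j-1}\nu_i''\le n^{\sum_jy_j-y^*-\kappa+o(1)}\le n^{(d-1)/2-\kappa+o(1)}.
\]

For the $o(n)$ remaining indices use $1+\nu_i'+\nu_i''\le n$. Taking logarithms in (\ref{eq:rough}), summing over $i$ and letting $\zeta\downarrow0$, we find that uniformly on $[1,5n]^D$
\[
\frac{\log L_n(\mm)}{n\log n}\le\max\Big\{\sum_jy_j-1,\ \ d\Big(\frac12-\kappa\Big),\ \ \frac{d-1}2-\kappa\Big\}+o(1).
\]
The last two entries are strictly less than $D/2-1=(d-1)/2$, because $\kappa>1/4$ and $d\ge2$. If some $m_j<n^{1-\epsilon_0}$, the first is at most $D/2-1-\epsilon_0/2+o(1)$. By (\ref{eq:ref}) and Step~3, for each fixed $\epsilon_0>0$,
\begin{equation}
\label{eq:box}
\Pi_n\big(\mm\notin[n^{1-\epsilon_0},5n]^D\big)\le e^{-cn\log n}.
\end{equation}

\noindent\emph{Step 5: most points are isolated.} Fix a rational $0<\epsilon_0<\min(1/8,\kappa-1/4)$. Take $\beta_j=1/4+\epsilon_0$ for $j\le d$ and $\beta_D=1/2-\epsilon_0$, so that $|\beta|>1$. Suppose that all $m_j\ge n^{1-\epsilon_0}$. A neighbor $k$ of a central index $i$ then lies in $I_n$, and (\ref{eq:ranks}) gives $|Z_{kj}-Z_{ij}|\le n^{-\beta_j}$ for all $j$. Apply Lemma~\ref{lem:count} with $\zeta<|\beta|-1$. It yields a set $B$ of $o(n)$ indices, not depending on $\mm$, outside which no index has a neighbor. For $i\notin B$ we thus have $N_i(\mm)\le1+ne^{-2\log^2n}\le1+1/n$.

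The indices in $B$ may still contribute more than $n$ to $\Phi$, so we bound the increments of $\Phi$ instead. We use a covering argument of the type used by \citet{dw}. Let $q_i=(\sqrt{m_j}\,\theta(T_{ij}))_{j\le D}$, partition $\mathbb R^D$ into unit cubes $Q$, and let $n_i$ be the number of points $q_k$ in the cube of $q_i$. Then $N_i(2\mm)\ge e^{-D}n_i$, and so
\[
\sum_{i=1}^n\frac{N_i(\mm)}{N_i(2\mm)}\le e^D\sum_{k=1}^n\sum_Q\sup_{q\in Q}e^{-|q-q_k|^2/2}\le cn .
\]
Jensen's inequality on $B$ gives, uniformly over $\mm\in[n^{1-\epsilon_0},\infty)^D$,
\begin{equation}
\label{eq:double}
\Phi(\mm)-\Phi(2\mm)\le1+|B|\log(cn/|B|)=o(n).
\end{equation}

\noindent\emph{Step 6: conclusion.} Let $\mm\in[n^{1-\epsilon_0},5n]^D$ and $x_j=m_j\log n/n$. After at most $c\sum_j(1+|\log x_j|)$ doublings, $\mm$ dominates $\mm^*$ in every coordinate. By (\ref{eq:double}) and monotonicity,
\[
\Phi(\mm)\le\Phi(\mm^*)+o(n)\sum_j(1+|\log x_j|).
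\]
Put $\psi(x)=x/3-\frac12\log x$. Together with (\ref{eq:prior2}) and (\ref{eq:lik}), this gives, uniformly,
\[
\log\frac{\Pi_n(\mm)}{\Pi_n(\mm^*)}\le-n\sum_j\big\{\psi(x_j)-\psi(3/2)-o(1)(1+x_j+|\log x_j|)\big\}.
\]
The function $\psi$ has its unique minimum at $3/2$. Moreover, $\{\psi(x)-\psi(3/2)\}/(1+x+|\log x|)$ is bounded away from zero on $|x-3/2|\ge\epsilon$. For $\mm\notin M_n(\epsilon)$ the right side is therefore at most $-2c_\epsilon n$, for some $c_\epsilon>0$. Summing over at most $(5n)^D$ vectors and using (\ref{eq:box}) proves the first claim.

A marginal mode has marginal posterior probability at least $1/n$ for large $n$. As this exceeds $e^{-c_\epsilon n}$, we have $\hat\mm\in M_n(\epsilon)$ eventually.
\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:consist}}

\begin{proof}
\emph{Reductions.} Let $\hat H$ and $H$ be continuous distribution functions on $[0,1]^d$, with vectors of margins $\hat G,G$ and copulas $\hat\Gamma,\Gamma$. Given $u$, choose $z$ with $\hat G(z)=u$. Then
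\begin{equation}
\label{eq:cop}
\hat\Gamma(u)-\Gamma(u)=\hat H(z)-H(z)+\Gamma(G(z))-\Gamma(u),\qquad\text{so}\quad
\|\hat\Gamma-\Gamma\|\le(d+1)\|\hat H-H\| .
\end{equation}
It thus suffices to study $C^{\#(1)}_\mm(\cdot|v)-H_v$.

Write $m=m_D$ and $w_i=w_i(m)=K_m(v,R_{iD})/n$. These weights sum to one and depend only on the covariates. Let $A_m(u)=\sum_iw_i\I(Z_i\le u)$, and regard all distribution functions as defined on $\mathbb R^d$. Let $\xi$ have independent coordinates $\xi_j\sim Bin(m_j,u_j)/m_j$, $j\le d$. By definition,
\[
C^{\#(1)}_\mm(u|v)=E_\xi\sum_iw_i\prod_{j\le d}[n\xi_j-R_{ij}+1]_0^1 .
\]
By Lemma~\ref{lem:kernel}(iii), $w_i=O(1/n)$ for $i\notin I_n$, uniformly in $m\le n$. Hence (\ref{eq:ranks}) gives numbers $e_n=O(n^{-\kappa})$ a.s.\ such that, for all $u$ and all $\mm$ with $m\le n$,
\begin{equation}
\label{eq:sandwich}
E_\xi A_m(\xi-e_n\one)-e_n\le C^{\#(1)}_\mm(u|v)\le E_\xi A_m(\xi+e_n\one)+e_n .
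\end{equation}
If $\tilde Z_{ij}=Z_{ij}$, we may take $e_n=\delta_n$ for every $v\in(0,1)$.

\medskip
\noindent\emph{Part (a).} The stochastic term is bounded as in \citet{lgb}. Let $\mathcal B_m$ be the univariate Bernstein operator. With $\chi\sim Bin(m,v)/m$,
\begin{equation}
\label{eq:deriv}
(\mathcal B_mh)'(v)=m\,E\{(\chi-v)h(\chi)\}/\sigma(v)^2,\qquad|(\mathcal B_mh)'(v)|\le\sqrt m\,\|h\|/\sigma(v).
\end{equation}
We have $A_m(u)=(\mathcal B_mh_u)'(v)$, where $h_u(z)=n^{-1}\sum_i\I(Z_i\le u)[nz-R_{iD}+1]_0^1$. This function lies between $F_n(u,z-\delta_n)$ and $F_n(u,z+\delta_n)$, so $\|h_u-C(u,\cdot)\|\le2\delta_n$. For $m\le2n/\log n$ it follows that
\[
|A_m(u)-(\mathcal B_mC(u,\cdot))'(v)|=O\big(\sqrt{\log\log n/\log n}\big).
\]
At a regular $v$, write $C(u,z)=C(u,v)+(z-v)\{H_v(u)+\rho(z)\}$, where $|\rho|\le1$ and $\rho(z)\to\rho(v)=0$ as $z\to v$. By (\ref{eq:deriv}) and the Cauchy--Schwarz inequality,
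\[
(\mathcal B_mC(u,\cdot))'(v)-H_v(u)=m\,E\{(\chi-v)^2\rho(\chi)\}/\sigma(v)^2\to0\qquad(m\to\infty).
\]
Thus $A_m(u)\to H_v(u)$ for each $u$, uniformly over $\mm\in\mathcal D_n=[n^{1/4},2n/\log n]^D$. The convergence is uniform in $u$ because $A_m$ is monotone and $H_v$ is continuous. By (\ref{eq:sandwich}), uniform continuity of $H_v$ and (\ref{eq:cop}),
\[
\max_{\mm\in\mathcal D_n}\|C^\#_\mm-C_v\|(v)\to0 .
\]
This holds on an almost sure event that does not depend on $v$. The error is at most one, and $\pi_n(\mathcal D_n)\to1$ by Chebyshev's inequality. By Theorem~\ref{thm:degree}, almost surely $\Pi_n(\mathcal D_n)\to1$ and $\hat\mm\in\mathcal D_n$ eventually. This proves (a).

\medskip
\noindent\emph{Part (b), prior.} For $a\in\mathbb R^n$ depending only on the covariates, let $|a|$ be its Euclidean norm and put
\[
S(a)(u)=\sum_ia_i\{\I(Z_i\le u)-H_{V_i}(u)\}.
\]
Given the covariates, the $Z_i$ are independent with distribution functions $H_{V_i}$, and
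\begin{equation}
\label{eq:max}
E\|S(a)\|\le c|a|,\qquad P\{\|S(a)\|>(c+x)|a|\}\le e^{-2x^2},
\end{equation}
with $c$ depending only on $d$. The first bound follows from symmetrization and Dudley's entropy bound, since lower orthants form a VC class (\citet[Lemma~2.3.6, Corollary~2.2.8 and Theorem~2.6.4]{vw}). The second is the bounded differences inequality.

By Lemma~\ref{lem:kernel}(i), $|w(m)|^2\le\max_iw_i\le c\sqrt m/(n\sigma(v))$. Taking $x^2=2\log n$, we obtain almost surely, for all large $n$ and all $m\le n$,
\begin{equation}
\label{eq:noise}
\|S(w(m))\|\le c\Big\{\frac{\sqrt m\log n}{n\,\sigma(v)}\Big\}^{1/2}.
\end{equation}
The function $z\mapsto mP_{m-1,\lfloor mz\rfloor}(v)$ is the density of $\{Bin(m-1,v)+Unif(0,1)\}/m$, with independent summands. Hence $\sum_iw_i|V_i-v|\le2m^{-1/2}+\delta_n$. By (S$_\gamma$) and Jensen's inequality,
\begin{equation}
\label{eq:bias}
\|A_m-H_v-S(w(m))\|=\Big\|\sum_iw_i(H_{V_i}-H_v)\Big\|\le L(2m^{-1/2}+\delta_n)^\gamma .
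\end{equation}
Since $H_v$ is Lipschitz, (\ref{eq:sandwich}) now gives, for $m\le n$,
\begin{equation}
\label{eq:master}
\|C^{\#(1)}_\mm(\cdot|v)-H_v\|\le\|S(w(m))\|+c\Big(m^{-\gamma/2}+\sum_{j\le d}m_j^{-1/2}+\delta_n^\gamma+e_n\Big).
\end{equation}
We have $E_\pi(m_j^{-1}|\alpha_j)\le n^{-\alpha_j}$, so by Jensen's inequality
\[
E_\pi m_j^{-\gamma/2}\le3\int_{1/3}^{2/3}n^{-\alpha\gamma/2}\,d\alpha=O(n^{-\gamma/6}/\log n).
\]
The terms $\delta_n^\gamma$ and $e_n$, the bound (\ref{eq:noise}), and $\pi_n(m>n)=O(n^{-1/3})$ are all of smaller order. This proves the prior rate.

\medskip
\noindent\emph{Part (b), posterior.} We need to remove the logarithm from (\ref{eq:noise}), uniformly over the posterior range. For real $m\in[n/\log n,2n/\log n]$ put
\[
g_i(m)=\frac{\sqrt m}{n\sqrt{2\pi}\,\sigma(v)}\exp\big[-m\{\theta(T_{iD})-\theta(v)\}^2/2\big].
\]
Comparing the sum of a unimodal sequence with an integral gives
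\[
\sum_re^{-m\{\theta(t_r)-\theta(v)\}^2}\sim n\sigma(v)\sqrt{\pi/m},\qquad\text{so}\qquad
|g(m)|^2\sim\frac{\sqrt m}{2\sqrt\pi\,\sigma(v)\,n},
\]
uniformly for $m$ of order $n/\log n$. In particular, for $m^\circ=3n/(2\log n)$,
\begin{equation}
\label{eq:var}
b_n^2|g(m^\circ)|^2\to\lambda_v^2 .
\end{equation}
Also $|mg_i'(m)|\le cg_i(m/2)$, whence $m|g'(m)|=O(1/b_n)$. By Lemma~\ref{lem:kernel}(iv), $|w(m)-g(m)|=O(n^{-1/5}/b_n)$ for integer $m$.

Let $\epsilon_n\in(0,1/2]$ be deterministic and let $W_n$ be the interval $\{m:|m\log n/n-3/2|\le\epsilon_n\}$. For integer $m\in W_n$, linearity of $S$ gives
\[
\|S(w(m))-S(g(m^\circ))\|\le\|S(w(m)-g(m))\|+\int_{W_n}\|S(g'(s))\|\,ds .
\]
We bound the first term by the tail inequality in (\ref{eq:max}) and a union bound, and the second by its expectation. The result is
\begin{equation}
\label{eq:window}
b_n\max_{m\in W_n}\|S(w(m))-S(g(m^\circ))\|=O_P\big(n^{-1/5}\sqrt{\log n}+\epsilon_n\big).
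\end{equation}
With $\epsilon_n=1/2$, together with (\ref{eq:max}) and (\ref{eq:var}), this yields
\begin{equation}
\label{eq:noise2}
\max_{\mm\in M_n(1/2)}\|S(w(m))\|=O_P(1/b_n).
\end{equation}
The posterior rate follows from (\ref{eq:master}), (\ref{eq:cop}) and Theorem~\ref{thm:degree}.
\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:clt}}

\begin{proof}
By Theorem~\ref{thm:degree} and a diagonal argument, there is a deterministic sequence $\epsilon_n\downarrow0$ such that $M_n=M_n(\epsilon_n)$ satisfies $P(\hat\mm\in M_n)\to1$ and $n\Pi_n(M_n^c)\to0$ in probability.

\medskip
\noindent\emph{Part (a).} Let $a=b_ng(m^\circ)$ and $\mathbb S_n=S(a)$. Then $\max_ia_i\to0$ and $|a|^2\to\lambda_v^2$. For each $\epsilon>0$, the sum of $a_i^2$ over $|V_i-v|>\epsilon$ tends to zero a.s. By (S$_\gamma$),
\begin{equation}
\label{eq:cov}
\sum_ia_i^2\|H_{V_i}-H_v\|\to0\quad\text{a.s.}
\end{equation}
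Conditionally on the covariates, we apply the central limit theorem for sums of independent processes (\citet[Theorem~2.11.1]{vw}) to $u\mapsto a_i\I(Z_i\le u)$. Its four hypotheses hold as follows.
\begin{itemize}
\item The Lindeberg condition holds because $\max_ia_i\to0$.
\item The sum of the second moments of the increments tends to zero uniformly over $|u-u'|\le o(1)$, by (\ref{eq:cov}) and continuity of $H_v$.
\item The entropy integral over $(0,o(1))$ for the random semimetric tends to zero. Indeed, this is the $L^2$ semimetric of a measure of bounded total mass $|a|^2$ on a VC class.
\item The covariance converges to $\lambda_v^2\{H_v(u\wedge u')-H_v(u)H_v(u')\}$, by (\ref{eq:cov}).
\end{itemize}
Hence $\mathbb S_n$ is asymptotically uniformly equicontinuous and converges weakly to $\lambda_v\mathbb B\circ G$. This holds for almost every sequence of covariates, and therefore also unconditionally.

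Since $\gamma>1/2$, (\ref{eq:bias}) and (\ref{eq:window}) give $\max_{\mm\in M_n}\|b_n(A_m-H_v)-\mathbb S_n\|=o_P(1)$. We insert this in (\ref{eq:sandwich}). Uniformly in $u$ and $\mm\in M_n$,
\[
b_n|E_\xi H_v(\xi\pm e_n\one)-H_v(u)|+b_ne_n\le cb_n\Big(\sum_{j\le d}m_j^{-1/2}+e_n\Big)\to0\quad\text{a.s.},
\]
because $\kappa>1/4$. Equicontinuity and Chebyshev's inequality for $\xi$ give $E_\xi\mathbb S_n(\xi\pm e_n\one)-\mathbb S_n(u)=o_P(1)$, with the same uniformity. Therefore
\begin{equation}
\label{eq:equiv}
\max_{\mm\in M_n}\big\|b_n\{C^{\#(1)}_\mm(\cdot|v)-H_v\}-\mathbb S_n\big\|=o_P(1),
\end{equation}
which proves (a).

\medskip
\noindent\emph{Part (b).} We differentiate the copula map as in \citet{segers} and \citet{bv}. Suppose that continuous distribution functions $\hat H_n$, with copulas $\hat\Gamma_n$, satisfy $b_n(\hat H_n-H_v)\to h\circ G$ uniformly. Here $h$ is continuous and its margins $h_j$ vanish at $0$ and $1$, as is true of the paths of $\mathbb B$. With $z$ as in (\ref{eq:cop}), uniformly in $u$,
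\[
G_j(z_j)=u_j-b_n^{-1}\{h_j(u_j)+o(1)\},\qquad b_n\{\hat H_n(z)-H_v(z)\}=h(u)+o(1).
\]
Expand $C_v(G(z))-C_v(u)$ one coordinate at a time. If $u_j\in[\eta,1-\eta]$, use the mean value theorem and uniform continuity of $\partial_jC_v$ on $\{\eta/2\le u_j\le1-\eta/2\}$. Otherwise use the Lipschitz property of $C_v$ and the fact that $h_j(u_j)$ is uniformly small for small $\eta$. It follows that
\[
b_n(\hat\Gamma_n-C_v)(u)\to h(u)-\sum_j\partial_jC_v(u)h_j(u_j)\quad\text{uniformly in }u.
\]
The extended continuous mapping theorem (\citet[Theorem~1.11.1]{vw}) gives the first limit. By (\ref{eq:equiv}) and (\ref{eq:cop}), $b_n\max_{\mm\in M_n}\|C^\#_\mm(\cdot|v)-C^\#_{\hat\mm}(\cdot|v)\|=o_P(1)$. As $b_n\Pi_n(M_n^c)=o_P(1)$, the second limit follows.

Finally, let $u=(u_1,u_2,1,\ldots,1)$ with $0<u_1,u_2<1$, and let $U\sim C_v$. The variance of $\mathbb G(u)$ equals that of
\[
\I(U_1\le u_1)\I(U_2\le u_2)-\sum_{j\le2}\partial_jC_v(u)\I(U_j\le u_j).
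\]
The product of two binary variables is not an affine function on $\{0,1\}^2$. The variance can thus vanish only if one of the four quadrants at $(u_1,u_2)$ has probability zero, that is, if $C_v(u)$ equals a Fr\'echet--Hoeffding bound. If this happened at every such $u$, then by connectedness the first bivariate margin of $C_v$ would be one of the two bounds. Neither satisfies the differentiability assumption. So some $\mathbb G(u)$ is a nondegenerate normal variable, and $\|\mathbb G\|>0$ a.s.
\end{proof}

\noindent\underline{Proof of Corollary \ref{cor:tau}}

\begin{proof}
Let $\hat H=C^{\#(1)}_{\hat\mm}(\cdot|v)$, with margins $\hat G_1,\hat G_2$. By Fubini's theorem, $\int H_v\,d\hat H=\int(1-\hat G_1-\hat G_2+\hat H)\,dH_v$. Hence
\[
\frac{\hat\tau(v)-\tau(v)}4=\int(\hat H-H_v)\,d\hat H+\int\Big\{\hat H-H_v-\sum_{j\le2}(\hat G_j-G_j)\Big\}\,dH_v .
\]
By Theorem~\ref{thm:clt}(a) and the extended continuous mapping theorem, $b_n\{\hat\tau(v)-\tau(v)\}$ converges weakly to $4\lambda_v\int(2\mathbb B-\mathbb B_1-\mathbb B_2)\,dC_v$. This integral is centered normal, and its variance is that of
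\[
\int\{2\I(U\le u)-\I(U_1\le u_1)-\I(U_2\le u_2)\}\,dC_v(u)=2C_v(U)-U_1-U_2 .\qedhere
\]
\end{proof}

\noindent\underline{Proof of Proposition \ref{prop:first}}

\begin{proof}
The derivations of (\ref{eq:noise}) and (\ref{eq:master}) apply with $d=1$ to the i.i.d.\ pairs $(F_{Y_j}(Y_{ij}),V_i)$, with $\gamma=1$ and $e_n=\delta_n$. Here $H_v$ and $\delta_n$ refer to these pairs. The constants do not depend on $v$, and the union bound behind (\ref{eq:noise}) also covers all $v\in\{t_1,\ldots,t_n\}$.

Take $\kappa=1/4+\epsilon/10$. For $v=T_{iD}$ with $i\in I_n$ we have $\sigma(v)\ge n^{-\kappa/2}/2$. Uniformly over such $i$ and over the permitted degrees, the first-stage estimate of $H_v$ therefore has error
\[
O\big(n^{-1/4-9\epsilon/40}\sqrt{\log n}+n^{-1/4-\epsilon/2}+\delta_n\big)=O(n^{-\kappa})\quad\text{a.s.}
\]
Finally, $U_{ij}=H_{V_i}(F_{Y_j}(Y_{ij}))$ a.s. By the Lipschitz assumption, replacing both arguments by their scaled ranks changes this value by $O(\delta_n)$.
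\end{proof}

\noindent\underline{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Here $C$ has a density and $C_v(u)=u_1u_2$. With $m=m_3$ and $s_m=\sum_iw_i|V_i-v|^\gamma\in[0,1]$,
\[
E_\xi\sum_iw_iH_{V_i}(\xi)=u_1u_2+s_m(1-1/m_1)(1-1/m_2)\varphi(u).
\]
The right side is a copula. By (\ref{eq:sandwich}), it is within $\|S(w(m))\|+3\delta_n$ of $C^{\#(1)}_\mm(\cdot|v)$. Since $\|\varphi\|=1/16$, (\ref{eq:cop}) gives, for $m_1,m_2\ge2$ and $m\le n$,
\[
\|C^\#_\mm-C_v\|(v)\ge s_m/64-3\|S(w(m))\|-9\delta_n .
\]
By Lemma~\ref{lem:kernel}(i), the indices with $|V_i-v|\le h$ have total weight at most $c\sqrt m(h+\delta_n)$. Taking for $h$ a small multiple of $m^{-1/2}$ shows that, almost surely, $s_m\ge cm^{-\gamma/2}$ for all large $n$ and all $m\le2n/\log n$.

The event $\alpha_3\le1/3+1/\log n$ has prior probability $3/\log n$. Given this event, the probability that $m\le3n^{1/3}$ and $m_1,m_2\ge2$ tends to one. For such degrees the error is at least $cn^{-\gamma/6}$, by (\ref{eq:noise}). This proves the first claim.

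On $M_n(1/2)$ we have $s_m\ge c(\log n/n)^{\gamma/2}$. For $\gamma\le1/2$ this is of larger order than $1/b_n$. The second claim follows from (\ref{eq:noise2}) and Theorem~\ref{thm:degree}.
\end{proof}

\end{document}
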